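\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[font=small,labelfont=bf]{caption}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\eps}{\varepsilon}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\RS}{\mathsf{RS}}

\title{List-Recoverability of Random Reed--Solomon Codes\\ via Counting Collisions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of a theorem of Guo, Li, Shangguan, Tamo, and Wootters: for $\eps\in(0,1]$, $\ell\ge1$, and large enough length and field size, there are Reed--Solomon (RS) codes of rate $\Omega\big(\frac{\eps}{\sqrt{\ell}(\log(1/\eps)+1)}\big)$ that are $(1-\eps,\ell,O(\ell/\eps))$-list-recoverable. Their proof uses intersection matrices and tree packings, and needs a field of size exponential in the length $n$.

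The proof given here consists of a union bound, a birthday estimate, and a harmonic sum. Its only algebraic ingredient is that a nonzero polynomial has no more roots than its degree. It gives explicit constants, and shows that random evaluation points in $\F_q$ succeed with probability at least $1-n^4/q$.
\end{abstract}

\section{Introduction}

A Reed--Solomon (RS) code encodes a polynomial of low degree by a list of its values. Let $\cP_k$ be the set of polynomials of degree less than $k$ over the finite field $\F_q$. For $\alpha_1,\dots,\alpha_n\in\F_q$, put
\[
\RS_{n,k,q}(\alpha_1,\dots,\alpha_n)=\{(f(\alpha_1),\dots,f(\alpha_n)) : f\in\cP_k\}.
\]
If $k\le n$ and the $\alpha_j$ are distinct, this is an RS code of length $n$ and \emph{rate} $k/n$.

\paragraph{List-Recoverability of RS Codes.}
Given \emph{input lists} $S_1,\dots,S_n\subseteq\F_q$, the \emph{agreement} of a word $c\in\F_q^n$ is the fraction of coordinates $j$ with $c_j\in S_j$. A code is \emph{$(1-\eps,\ell,L)$-list-recoverable} if, for all input lists of size at most $\ell$, no more than $L$ codewords have agreement at least $\eps$. Taking $\ell=1$ gives list-decoding.

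By the Johnson bound, every RS code whose rate is a small constant times $\eps^2/\ell$ has this property with a small $L$. Guo, Li, Shangguan, Tamo, and Wootters~\cite{GLSTW} proved that with random evaluation points in an exponentially large field, the rate can be raised to order $\eps/(\sqrt{\ell}(\log(1/\eps)+1))$, with $L=O(\ell/\eps)$. They turn a violation of list-recoverability into a kernel vector of an \emph{intersection matrix}, and use the tree packing theorem of Nash-Williams and Tutte to show that the determinant of this matrix is a nonzero polynomial.

\paragraph{Motivating question.}
The determinants in~\cite{GLSTW} locate an exact threshold, while the final theorem is stated only up to a constant factor. Can one give up a constant at the start and do without the algebra? We show that one can.

\subsection{Contributions}

\paragraph{A short proof of list-recovery beyond the Johnson bound.}
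We prove the main theorem of~\cite{GLSTW} in the following form.

\begin{theorem}[List-recovery over fields of polynomial size]\label{thm:main}
Let $\eps\in(0,1]$, let $\ell$ be a positive integer, and put
\[
R_0=\frac{\eps}{80\sqrt{\ell}\,(\log(1/\eps)+1)}.
\]
For every $n\ge 1/R_0$ and every prime power $q>n^4$, there is a $(1-\eps,\ell,2\ell/\eps)$-list-recoverable RS code over $\F_q$ of length $n$ and rate at least $R_0/2$.
\end{theorem}

This contains Theorem~1.2 of~\cite{GLSTW}, and for $\ell=1$ their Theorem~1.1 on list-decoding. Their most detailed statement, Theorem~5.1, allows any $L\ge(1+\delta)\ell/\eps-1$, at a cost in the rate that depends on $\delta>0$. We prove it for its whole range of parameters as Theorem~\ref{thm:full}. The argument relies on no outside results.

\paragraph{Smaller fields.}
At no extra cost, the field size drops from exponential in $n$ to anything above $n^4$. Table~\ref{tab:compare} compares the parameters.

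\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.5}
\caption{The closest results on list-recovery of random RS codes, for fixed $\eps$ and $\ell$ and large $n$.}\label{tab:compare}
\begin{tabular}{|l||c|c|c|c|}
\hline
 & Radius & List size & Rate & Field size\\
\hline\hline
\cite{LP} & fixed, $<1-1/\sqrt2$ & $O(\ell)$ & $\Omega\big(\frac{1}{\sqrt\ell\log q}\big)$ & $\mathrm{poly}(n)$\\
\hline
\cite{GST} & $1-\eps$ & $O(\ell/\eps)$ & $\Omega(\eps/\ell)$ & $\mathrm{poly}(n)$\\
\hline
\cite{GLSTW} & $1-\eps$ & $O(\ell/\eps)$ & $\Omega\big(\frac{\eps}{\sqrt\ell(\log(1/\eps)+1)}\big)$ & $(2\ell/\eps)^{O(n)}$\\
\hline
Theorem~\ref{thm:main} & $1-\eps$ & $2\ell/\eps$ & $\Omega\big(\frac{\eps}{\sqrt\ell(\log(1/\eps)+1)}\big)$ & any $q>n^4$\\
\hline
\end{tabular}
\end{table}

\subsection{Related Work}

\paragraph{Counting arguments.}
The closest proof to ours is that of Lund and Potukuchi~\cite{LP}, and the overall plan is theirs. Building on an idea of Rudra and Wootters~\cite{RW}, they sample from an oversized output list a few codewords that collide in many coordinates, and exclude such samples by a union bound. Their theorem is limited to radius below $1-1/\sqrt2$, and its rate tends to zero as $q$ grows.

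Ferber, Kwan, and Sauermann~\cite{FKS} gave a short counting proof that rate $\Omega(\eps)$ is attainable for $\ell=1$. We borrow their observation that, over a polynomially large field, each collision costs a power of $q$ in probability. Goldberg, Shangguan, and Tamo~\cite{GST} extended that proof to list-recovery, at rate $\Omega(\eps/\ell)$. None of these results implies the theorem of~\cite{GLSTW}.

\paragraph{Later work on list-recovery.}
Brakensiek, Chen, Dhar, and Zhang~\cite{BCDZ}, improving on Li and Shagrithaya~\cite{LS}, showed that long random RS codes of any rate $R$ over large enough fields are list-recoverable from radius $1-R-\eta$ with list size $(\ell/(R+\eta))^{O(1+R/\eta)}$. This reaches far higher rates than those considered here, and we claim no new rate. Their proof combines a discrete Brascamp--Lieb inequality, a reduction from random linear codes to subspace designs, and the equivalence between random linear and random RS codes due to Levi, Mosheiff, and Shagrithaya~\cite{LMS}. Hair and Sahai~\cite{HS} obtain list size $(1+\delta)\ell/\eps$ for random linear codes of fixed dimension over large prime fields, again by spanning trees and determinants.

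\subsection{Technical Overview}

\paragraph{Collisions in place of intersection matrices.}
Say that a set of polynomials \emph{collides} at coordinate $j$ if two of its members take the same value at $\alpha_j$. What the tree packings supply to the main proof of~\cite{GLSTW} is, in effect, that $m\ge2$ polynomials in $\cP_k$ collide at fewer than $k(m-1)$ coordinates. This sharp bound is needed for their separate result on perfect hash matrices, which we do not reprove. For list-recovery, $2km$ serves equally well, and $2km$ follows from a union bound. There are at most $q^{km}$ sets of $m$ polynomials, and each collides at $2km$ coordinates with probability roughly $q^{-2km}$. The tail estimate used in~\cite{LP} does not improve with $q$, which is the source of their factor $\log q$.

This step replaces the cycle spaces, the intersection matrices, the Nash-Williams--Tutte theorem, and the Schwartz--Zippel lemma.

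\paragraph{Averaging in place of extracting a witness.}
The bound $2km$ is linear in $m$ and holds for all sets at once, so we may take its expectation over a random subset of the output list. Sort the coordinates by how many members of the output list hit the input list there. One expectation then shows that at the $j$-th coordinate this number exceeds $\ell$ by $O(k\sqrt\ell L/j)$, and summing over $j$ finishes the proof. This replaces the dyadic buckets, the selection of a good sample, and its pruning in~\cite[Section~5]{GLSTW}. The one piece of their proof that we keep is the birthday estimate~\cite[Lemma~5.8]{GLSTW}, whose case analysis we reduce to a single line.

\paragraph{Organization.}
Section~\ref{sec:prelim} fixes notation, Section~\ref{sec:collisions} bounds the number of collisions, and Section~\ref{sec:main} deduces list-recoverability.

\section{Preliminaries}\label{sec:prelim}

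We write $[n]=\{1,\dots,n\}$, and use $\log$ and $\ln$ for logarithms to base $2$ and base $e$. Given $\alpha_1,\dots,\alpha_n\in\F_q$, the \emph{collision set} of $J\subseteq\cP_k$ is
\[
T(J)=\{j\in[n] : f(\alpha_j)=g(\alpha_j)\text{ for some distinct }f,g\in J\}.
\]
We use the standard inequalities $\binom nr\le(en/r)^r$ for $1\le r\le n$, and $\ln(1+x)\le x-x^2/4$ for $0\le x\le1$.

\section{Counting Collisions: An Intermediate Result}\label{sec:collisions}

\begin{theorem}\label{thm:collisions}
Let $k,n$ be positive integers, and let $\alpha_1,\dots,\alpha_n$ be independent and uniform in $\F_q$. With probability at least $1-n^4/q$, the $\alpha_j$ are distinct and
\begin{equation}\label{eq:few}
|T(J)|\le 2k|J|\qquad\text{for every }J\subseteq\cP_k.
\end{equation}
\end{theorem}

\begin{proof}
We may assume $q>n^4$. Only sets of size $m$ with $1\le m\le n/(2k)$ can violate~\eqref{eq:few}. Fix such a set $J$. Two distinct members of $\cP_k$ agree at fewer than $k$ points, so there are at most $km^2/2$ points of $\F_q$ at which some two members of $J$ agree. The probability that at least $2km$ of the $\alpha_j$ fall on these points is at most
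\[
\binom{n}{2km}\left(\frac{km^2}{2q}\right)^{2km}
\le\left(\frac{enm}{4q}\right)^{2km}
\le\left(\frac{n^4}{8q^2}\right)^{km},
\]
where the last step uses $m\le n/2$ and $e^2<8$. There are at most $q^{km}$ sets of size $m$, so~\eqref{eq:few} fails with probability at most
\[
\sum_{m\ge1}\left(\frac{n^4}{8q}\right)^{km}\le\frac{n^4}{7q}.
\]
Finally, two of the $\alpha_j$ coincide with probability at most $\binom n2/q\le n^4/(2q)$.
\end{proof}

\section{List-Recovery of RS Codes: Proof of the Main Theorem}\label{sec:main}

Here is the detailed form of the result.

\begin{theorem}\label{thm:full}
Let $\eps\in(0,1]$ and $\delta>0$, and put $\gamma=\frac{\delta\eps}{1+\delta}$. Suppose that the positive integers $k,n,\ell,L$ satisfy
\[
L+1\ge\frac{(1+\delta)\ell}{\eps}
\qquad\text{and}\qquad
\frac kn\le\frac{\gamma}{20\sqrt\ell\,(\log(1/\gamma)+1)}.
\]
If $\alpha_1,\dots,\alpha_n$ are independent and uniform in $\F_q$, then with probability at least $1-n^4/q$ the code $\RS_{n,k,q}(\alpha_1,\dots,\alpha_n)$ has distinct evaluation points, has rate $k/n$, and is $(1-\eps,\ell,L)$-list-recoverable.
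\end{theorem}

Since $\log\frac1\gamma=\log\frac1\eps+\log\frac{1+\delta}{\delta}$, these are the hypotheses of~\cite[Theorem~5.1]{GLSTW}, with $20$ as the absolute constant and without the requirement $q\ge2^{c'(L+n\log L)}$. The failure probability $O_{n,L}(1/q)$ stated there becomes $n^4/q$.

To obtain Theorem~\ref{thm:main}, take $\delta=1$, $L=\lfloor2\ell/\eps\rfloor$, and $k=\lfloor R_0n\rfloor\ge R_0n/2$. The rate condition holds because $\gamma=\eps/2$ and $\log(1/\gamma)+1\le2(\log(1/\eps)+1)$, and the success probability is positive because $q>n^4$.

\subsection{A Birthday Lemma}

We need the following variant of~\cite[Lemma~5.8]{GLSTW}. It is proved in Section~\ref{sec:birthday}.

\begin{lemma}\label{lem:birthday}
Let $\ell,w$ be positive integers, and let a finite set of at least $\ell+w$ elements be colored with at most $\ell$ colors. Keep each element independently with probability $p=\min\{1,\sqrt\ell/w\}$. Then with probability at least $1/5$, some two kept elements have the same color.
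\end{lemma}

\subsection{Proof of Theorem~\ref{thm:full}}

\begin{proof}
By Theorem~\ref{thm:collisions}, it is enough to consider distinct points $\alpha_1,\dots,\alpha_n$ satisfying~\eqref{eq:few}. As $k\le n$, the rate is then $k/n$. Put
\[
t=L+1,\qquad \lambda=\ln(e/\gamma),\qquad \beta=\frac{\gamma}{2\lambda}.
\]
Since $1\le\lambda\le\log(1/\gamma)+1$, we have $\beta<1$, and the hypotheses give $\ell/t\le\eps-\gamma$ and $10k\sqrt\ell\le\beta n$.

Fix input lists $S_1,\dots,S_n$ of size at most $\ell$ and a set $\Lambda\subseteq\cP_k$ of $t$ polynomials. It suffices to show that the average agreement of the corresponding codewords is less than $\eps$. Let
\[
U_j=\{f\in\Lambda : f(\alpha_j)\in S_j\},\qquad w_j=|U_j|-\ell,
\]
and number the coordinates so that $w_1\ge\dots\ge w_n$. We claim that
\begin{equation}\label{eq:decay}
w_j\le t\cdot\min\{1,\beta n/j\}\qquad\text{for every }j\in[n].
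\end{equation}

Clearly $w_j\le t$, and we may assume $w_j\ge1$. Form $J\subseteq\Lambda$ by keeping each polynomial independently with probability $p=\min\{1,\sqrt\ell/w_j\}$. For each $i\le j$, the set $U_i$ has at least $\ell+w_j$ members, and they take at most $\ell$ values at $\alpha_i$. Using these values as colors, Lemma~\ref{lem:birthday} gives $\Pr[i\in T(J)]\ge1/5$. Taking expectations in~\eqref{eq:few},
\[
\frac j5\le\E|T(J)|\le2k\,\E|J|=2kpt\le\frac{2k\sqrt\ell\,t}{w_j}.
\]
Hence $w_j\le10k\sqrt\ell\,t/j\le t\beta n/j$, which proves~\eqref{eq:decay}.

The right side of~\eqref{eq:decay} is nonincreasing in $j$, so
\[
\frac1{tn}\sum_{j=1}^n w_j
\le\int_0^1\min\{1,\beta/x\}\,dx
=\beta\ln\frac e\beta
=\beta\big(\lambda+\ln(2\lambda)\big)
<2\beta\lambda=\gamma,
\]
where the strict inequality is $2\lambda<e^\lambda$. The average agreement is therefore
\[
\frac1{tn}\sum_{j=1}^n|U_j|<\frac\ell t+\gamma\le\eps.\qedhere
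\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:birthday}}\label{sec:birthday}

\begin{proof}
If $p=1$, this is the pigeonhole principle, so assume $pw=\sqrt\ell$. For $r\in[\ell]$, let $s_r$ be one less than the number of elements of color $r$, or $0$ if there are none. Then $\sum_r s_r\ge w$. Deleting an element lowers this sum by at most one and cannot raise the probability in question, so we may assume $\sum_r s_r=w$.

The probability of keeping at most one element of color $r$ is
\[
(1-p)^{s_r+1}+(s_r+1)p(1-p)^{s_r}=(1-p)^{s_r}(1+ps_r),
\]
a formula that also gives the correct value $1$ for an unused color. By independence and the AM--GM inequality, the probability that this happens for every color is
\[
(1-p)^w\prod_{r=1}^\ell(1+ps_r)
\le e^{-pw}\Big(1+\frac{pw}{\ell}\Big)^{\ell}
=e^{-\sqrt\ell}\Big(1+\frac1{\sqrt\ell}\Big)^{\ell}
\le e^{-1/4}<\frac45,
\]
where we used $\ln(1+x)\le x-x^2/4$ with $x=1/\sqrt\ell$.
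\end{proof}

\section{Future Directions and Open Questions}

Polynomials enter the argument only in Theorem~\ref{thm:collisions}, and the linearity of the code is never used. This suggests two questions.

\paragraph{Can a short proof exploit linearity?}
The factor $\sqrt\ell$ in the rate comes from the birthday estimate, which looks for just one collision in each coordinate. Is there a comparably short argument that uses many collisions per coordinate and replaces $\sqrt\ell$ by a power of $\log\ell$?

\paragraph{Explicit evaluation points?}
Section~\ref{sec:main} applies to any distinct evaluation points that satisfy~\eqref{eq:few} for $|J|\le L+1$. Is there a simple explicit choice, over a field of polynomial size, for which this can be checked directly?

{\small
\begin{thebibliography}{GLS$^+$24}

\bibitem[BCDZ26]{BCDZ}
J.~Brakensiek, Y.~Chen, M.~Dhar, and Z.~Zhang.
Combinatorial bounds for list recovery via discrete Brascamp--Lieb inequalities.
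In \emph{STOC}, pages 365--376, 2026. arXiv:2510.13775.

\bibitem[FKS22]{FKS}
A.~Ferber, M.~Kwan, and L.~Sauermann.
List-decodability with large radius for Reed--Solomon codes.
\emph{IEEE Transactions on Information Theory}, 68(6):3823--3828, 2022.

\bibitem[GLS$^+$24]{GLSTW}
Z.~Guo, R.~Li, C.~Shangguan, I.~Tamo, and M.~Wootters.
Improved list-decodability and list-recoverability of Reed--Solomon codes via tree packings.
\emph{SIAM Journal on Computing}, 53(2):389--430, 2024. Statement numbers refer to the arXiv version with this title, arXiv:2011.04453.

\bibitem[GST21]{GST}
E.~Goldberg, C.~Shangguan, and I.~Tamo.
List-decoding and list-recovery of Reed--Solomon codes beyond the Johnson radius for any rate.
arXiv:2105.14754, 2021.

\bibitem[HS26]{HS}
I.~M. Hair and A.~Sahai.
List recovery for random low-rate linear codes.
arXiv:2605.30101, 2026.

\bibitem[LMS24]{LMS}
M.~Levi, J.~Mosheiff, and N.~Shagrithaya.
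Random Reed--Solomon codes and random linear codes are locally equivalent.
arXiv:2406.02238, 2024.

\bibitem[LP20]{LP}
B.~Lund and A.~Potukuchi.
On the list recoverability of randomly punctured codes.
In \emph{APPROX/RANDOM}, pages 30:1--30:11, 2020. arXiv:2005.02478.

\bibitem[LS25]{LS}
R.~Li and N.~Shagrithaya.
Near-optimal list-recovery of linear code families.
In \emph{APPROX/RANDOM}, pages 53:1--53:14, 2025. arXiv:2502.13877.

\bibitem[RW14]{RW}
A.~Rudra and M.~Wootters.
Every list-decodable code for high noise has abundant near-optimal rate puncturings.
In \emph{STOC}, pages 764--773, 2014.

\end{thebibliography}
}

\end{document}
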